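# Asymptotically Optimal Superimposed Counting of Skewed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-frequency sketches of Talbot [2009] superimpose the counters of many objects in one bit array and store no keys. We ask how small such an array can be when the bit patterns are chosen freely, provided that arrays can be merged by bitwise OR. Let $n$ be the number of objects and $\gamma$ the mean natural logarithm of their frequencies. When merging takes the maximum of real-valued frequencies, the optimal space for expected relative error $\epsilon$ is $(c/4+o(1))\,n\gamma/\epsilon$ bits, where $c=4.311\ldots$ solves $c\ln(2e/c)=1$. If estimates may never be too low, the constant is $c/2$, against Talbot's $e$. When merging adds counts and $\gamma\gg\ln(1/\epsilon)$, the optimal space for root mean square relative error $\epsilon$ is $(6e/\pi^2+o(1))\,n\gamma/\epsilon^2$ bits. All bounds hold as $\epsilon\to0$, with free random hash functions, $\gamma$ bounded away from zero, and many objects from a much larger universe, none of which dominates $n\gamma$.

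## 1 Introduction

Frequency tables for skewed data consist mostly of rare objects, whose keys take more space than their counts. Talbot [2009] dispenses with the keys by writing the logarithm of each frequency in unary into a shared Bloom filter. His static scheme has expected relative error $\epsilon$ in about $e\,n\gamma/\epsilon$ bits. That analysis tunes the load of one particular design, and leaves open whether other bit patterns could do better. His on-line scheme reads the array before writing to it, and he leaves a distributed version for future work.

Both points lead to one question: *how many bits does a frequency table need if its objects are superimposed by OR?* We allow any random patterns, with any dependence among their bits, and any estimator. We determine the leading constant in three settings.

(i) (*Static, one-sided*) Suppose that OR takes the maximum of real-valued frequencies and that estimates are never too low. Expected relative error $\epsilon$ then costs $(c/2+o(1))\,n\gamma/\epsilon$ bits, where $c/2\approx2.156$. Talbot's design attains this once it is given random offsets and a different load.

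(ii) (*Static, two-sided*) If estimates may err in both directions, the constant is $c/4\approx1.078$. This is smaller than Talbot's by a factor of about $2.5$.

(iii) (*On-line*) Suppose that OR adds counts and that $\gamma/\ln(1/\epsilon)\to\infty$. Root mean square relative error $\epsilon$ then costs $(6e/\pi^2+o(1))\,n\gamma/\epsilon^2$ bits, where $6e/\pi^2\approx1.653$.

These results concern large tables as $\epsilon\to0$, under assumption (1) below. The lower bounds hold even for a sketch tailored to a known frequency profile, such as a power law. The constructions need only $n$ and $\gamma$. We also show that Talbot's $(\epsilon,\delta)$-scheme is asymptotically optimal in the model of (i), when $\delta$ is a fixed power of $1/2$.

The lower bounds reveal to the estimator which bits were set by other objects. The constructions for (ii) and (iii) recover this information at negligible cost, by grouping bits into pages with short headers.

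Section 2 defines the models and Section 3 discusses earlier work. Sections 4 and 5 treat the static and on-line problems, and Section 6 lists what remains open.

## 2 Problem Statement

### 2.1 Superimposed sketches

Objects come from a universe $U$, and those present have frequencies $F(x)\ge1$. A *profile* is a sequence $N_1\ge\dots\ge N_n\ge1$, and we put $\gamma=\frac1n\sum_i\ln N_i$. A table is *admissible* if it has at most $n$ objects and its $i$-th largest frequency is at most $N_i$ for each $i$. The power law $N_i=(n/i)^{1/\alpha}$ has $\gamma\sim1/\alpha$.

A sketch is an array of $m$ bits, initially zero. Its hash functions are fully random and are not charged to $m$. The estimate $\hat F(x)$ is a function of $x$, the array and the hash functions. We consider two kinds of sketch.

- A *nested* sketch stores a real frequency $F$ for $x$ by setting the bits of a pattern $C(x,F)\subseteq[m]$, determined by the hash functions. We require $C(x,F)\subseteq C(x,F')$ whenever $F\le F'$. A stored frequency can therefore be raised, and the OR of two arrays represents the pointwise maximum of their tables.
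- An *additive* sketch counts observations, so its frequencies and profile are integers. Each observation of $x$ sets an independent random pattern, whose distribution depends only on $x$ and the hash functions. The OR of two arrays represents the sum of their tables.

Any scheme that stays accurate when the data are split arbitrarily among identical machines, and their arrays ORed, yields an additive sketch: give each machine one observation.

A sketch has *expected relative error* $\epsilon$ if $\mathbb E|\hat F(x)/F(x)-1|\le\epsilon$ for every admissible table and every $x$ in it. It has *root mean square (RMS) relative error* $\epsilon$ if $\mathbb E(\hat F(x)/F(x)-1)^2\le\epsilon^2$ likewise. It is *one-sided* if $\hat F(x)\ge F(x)$ always. We make no demands on absent objects.

All theorems concern sequences of instances with

$$\epsilon\to0,\qquad n\ge\epsilon^{-4},\qquad |U|/n^2\to\infty,\qquad \gamma=\Omega(1),\qquad \ln N_1=o(n\gamma).\tag{1}$$

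For the constructions we prove error $(1+o(1))\epsilon$. Rescaling $\epsilon$ removes the excess and changes only the $o(1)$ term in the space. We write $\log$ for the logarithm to base 2.

### 2.2 A random background

All our lower bounds use one random table. Choose $n_0\to\infty$ with $n_0\ln N_1=o(n\gamma)$, and put $\kappa=n_0^{-1/2}$. Then

$$\sum_{i>n_0}\ln N_i=(1-o(1))\,n\gamma.\tag{2}$$

For each rank $i>n_0$, insert a Poisson number of uniformly random objects with frequency $N_i$, the mean of this number being $1-\kappa$. Call these objects the *background*. Draw one more uniformly random *test object* $x$, and let $C_i$ be the set of bits that it would set if it had frequency $N_i$. Given the hash functions, define the *load* of bit $j$ by

$$\lambda_j=(1-\kappa)\sum_{i>n_0}\Pr[j\in C_i].$$

**Lemma 1.**

(a) *There is an event $\mathcal A$ of probability $1-o(1)$, depending only on the objects drawn, on which the table remains admissible when $x$ is added with any frequency at most $N_i$, for any $i>n_0$.*

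(b) *Given the hash functions, the background sets bit $j$ with probability $1-e^{-\lambda_j}$. It sets all bits of a set $T$ with probability at least $\prod_{j\in T}(1-e^{-\lambda_j})$.*

(c) *For every function $\varphi\ge0$,*

$$\sum_{i>n_0}\mathbb E\sum_{j\in C_i}\varphi(\lambda_j)\le\frac m{1-\kappa}\,\sup_{\lambda>0}\lambda\varphi(\lambda).$$

*Proof.* (a) Let $\mathcal A$ be the event that all objects drawn are distinct and that, for every $l>n_0$, fewer than $l$ background objects have rank at most $l$. On $\mathcal A$ the $r$-th largest frequency, counting $x$, is at most $N_r$. Distinctness fails with probability $O(n^2/|U|)$. If $Z$ is Poisson with mean $1-\kappa$, then $\mathbb Ee^{\kappa(Z-1)}\le1$. By the maximal inequality for supermartingales, the second condition fails with probability at most $e^{-\kappa n_0}$.

(b) The numbers of background objects with each possible pattern are independent Poisson variables. This gives the first claim. Each event "bit $j$ is set" is increasing in these variables, and increasing events of independent variables are positively correlated [Harris, 1960].

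(c) The left side equals $\mathbb E\sum_j\lambda_j\varphi(\lambda_j)/(1-\kappa)$. □

## 3 Related Work

The Log-Frequency Bloom filter is due to Talbot and Osborne [2007]. Algorithms A and B of Talbot [2009] are one-sided nested sketches based on it. The compact approximators of Boldi and Vigna [2003] also merge by taking maxima. Nesting is a real restriction: Bloom maps [Talbot and Talbot, 2008] store fixed values in space governed by their entropy.

Talbot's on-line Algorithm D and the counter of Van Durme and Lall [2009] apply the method of Morris [1978]. They read the array during updates, so our on-line lower bound does not apply to them. The Space-Code Bloom filter [Kumar *et al.*, 2004] and probabilistic multiplicity counting [Lieven and Scheuermann, 2010] are additive sketches. We know of no earlier lower bound that gives the leading constant for nested or additive sketches.

With unrestricted updates, the space for approximate counting is known up to constant factors, both for one counter [Nelson and Yu, 2022] and, over most parameters, for many [Aden-Ali *et al.*, 2024]. Leading constants have been studied for single mergeable counters. Pettie and Wang [2021] obtain the constant $\pi^2/6$ for the Fisher information of the independent bits of Flajolet and Martin [1985], and prove optimality among *linearizable* sketches. Jiang *et al.* [2026] treat linearizable sketches of fixed capacity. In those works a counter has its memory to itself.

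Several of our tools are borrowed. Lemma 1(b) plays the role of the correlation inequality used in group testing by Aldridge [2019]. The quadratic inequality in Theorem 2 comes from the magnitude of a finite subset of the line [Leinster and Willerton, 2013]. The factor $e$ in Section 5 arises as in slotted ALOHA [Roberts, 1975]. Our pages resemble those of blocked Bloom filters [Putze *et al.*, 2007], and their headers are the constant-weight codes of Freiman [1962].

## 4 Static Approximation Schemes

The function $\lambda/(2e^\lambda-1)$ is maximized where $2e^\lambda(1-\lambda)=1$. Call this point $\lambda^*$, and put $c=2e^{\lambda^*}$ and $\rho^*=e^{-\lambda^*}$. Then

$$\max_{\lambda>0}\frac\lambda{2e^\lambda-1}=\frac1c,\qquad \frac{2-\rho^*}{\rho^*}=c-1=c\lambda^*.\tag{3}$$

Thus $c\ln(2e/c)=1$, so $c=4.311\ldots$ and $\rho^*=0.463\ldots$. The same constant governs the height of random binary search trees [Devroye, 1986].

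### 4.1 Lower bounds

**Theorem 1.** *Assume (1) and fix $\delta\in(0,1)$. A one-sided nested sketch with $\Pr[\hat F(x)>(1+\epsilon)F(x)]\le\delta$ on admissible tables needs*

$$m\ge(1-o(1))\log(e)\log(1/\delta)\,n\gamma/\epsilon.$$

*Proof.* For each $i>n_0$, pack $\lfloor\epsilon^{-1}\ln N_i\rfloor$ intervals $[v,v+\epsilon]$ into $[0,\ln N_i]$. For one such interval let $T=C(x,e^{v+\epsilon})\setminus C(x,e^v)$. If the background sets all of $T$, the two frequencies produce the same array. On $\mathcal A$, the estimate of $e^v$ is then at least $e^{v+\epsilon}>(1+\epsilon)e^v$.

Put $\varphi(\lambda)=-\ln(1-e^{-\lambda})$. Lemma 1(b) and Jensen's inequality give

$$\delta+o(1)\ge\exp\Big(-\mathbb E\sum_{j\in T}\varphi(\lambda_j)\Big).$$

For each $i$ the sets $T$ are disjoint subsets of $C_i$. Take logarithms, sum over intervals and ranks, and apply (2) and Lemma 1(c) with $\sup_\lambda\lambda\varphi(\lambda)=\ln^22$. □

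When $\delta$ is a power of $1/2$, this matches the space of Algorithm A in Talbot [2009]. For expected error, the positions of the bits along the frequency scale matter as well as their number.

**Theorem 2.** *Assume (1). A nested sketch with expected relative error $\epsilon$ needs $m\ge(c/4-o(1))\,n\gamma/\epsilon$. If it is one-sided, it needs $m\ge(c/2-o(1))\,n\gamma/\epsilon$.*

*Proof.* Let $K\to\infty$ so slowly that $\ell=K\epsilon\to0$ and $K\Pr[\mathcal A^c]\to0$. Fix $i>n_0$ and an open interval $J\subseteq[0,\ln N_i]$ of length $\ell$. Define the *threshold* of bit $j$ as $\inf\{v\ge0:j\in C(x,e^v)\}$, and let $T$ be the set of bits with threshold in $J$.

Let $V,V'$ be independent and uniform on $J$. Let $\sigma$ be the probability that the array is the same whether $x$ has frequency $e^V$ or $e^{V'}$. We bound $\sigma$ from both sides.

*Accuracy makes $\sigma$ small.* Give $x$ frequency $e^V$ and clip $\ln\hat F$ to the closure of $J$. This does not increase the relative error, and it ensures that $|\ln\hat F-V|\le e^\ell|\hat Fe^{-V}-1|$.

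Condition on the hash functions, the background and $x$. The thresholds of the bits that the background leaves at zero cut $J$ into gaps, of lengths $G_a$ say. The array is constant on each gap and differs between gaps. So the conditional probability of equal arrays is $\sum_aG_a^2/\ell^2$.

Any fixed number has mean distance at least $G_a/4$ from a uniform point of gap $a$. The conditional mean of $|\ln\hat F-V|$ is therefore at least $\sum_aG_a^2/(4\ell)$. Averaging over $\mathcal A$ gives

$$\tfrac\ell4\big(\sigma-\Pr[\mathcal A^c]\big)\le e^\ell\epsilon,\qquad\text{so}\qquad\sigma\le\frac{4+o(1)}K.\tag{4}$$

A one-sided estimate is at least the right endpoint of the gap, so in that case 4 can be replaced by 2.

*Superposition makes $\sigma$ large.* Now condition only on the hash functions and $x$. Number the bits of $T$ as $1,\dots,k$ in order of threshold, and let $q_r$ be the probability that the background sets bit $r$. The thresholds cut $J$ into intervals of lengths $g_0,\dots,g_k\ge0$. By Lemma 1(b), the conditional probability of equal arrays is at least

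$$\frac1{\ell^2}\sum_{a,b}g_ag_b\prod_{\min(a,b)<r\le\max(a,b)}q_r.\tag{5}$$

Take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_k$ and define

$$\xi_0=\mathbf e_0,\qquad\xi_r=q_r\xi_{r-1}+\sqrt{1-q_r^2}\,\mathbf e_r,\qquad z=\mathbf e_0+\sum_{r=1}^k\sqrt{\frac{1-q_r}{1+q_r}}\,\mathbf e_r.$$

The product in (5) is $\langle\xi_a,\xi_b\rangle$, so (5) equals $\ell^{-2}\|\sum_ag_a\xi_a\|^2$. By induction $\langle z,\xi_r\rangle=1$ for all $r$, and hence $\langle z,\sum_ag_a\xi_a\rangle=\ell$. By Cauchy–Schwarz, (5) is at least $1/\|z\|^2$.

Put $\varphi(\lambda)=1/(2e^\lambda-1)$. Then $\|z\|^2=1+\sum_{j\in T}\varphi(\lambda_j)$. Jensen's inequality and (4) give

$$\mathbb E\sum_{j\in T}\varphi(\lambda_j)\ge\frac1\sigma-1\ge(1-o(1))\frac K4.$$

Sum this over $\lfloor\ell^{-1}\ln N_i\rfloor$ disjoint intervals $J$ and over all $i>n_0$. By (2), (3) and Lemma 1(c),

$$\frac m{(1-\kappa)c}\ge(1-o(1))\frac{n\gamma}{4\epsilon}.$$

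For a one-sided sketch, 4 is again replaced by 2. □

The proof uses real frequencies. For integer frequencies the same bounds hold if $\gamma/\ln(1/\epsilon)\to\infty$: use only intervals above $2\ln(1/\epsilon)$, where rounding changes a frequency by a factor $1+O(\epsilon^2)$.

### 4.2 A one-sided scheme

We continue Talbot's lettering of the algorithms.

**Log-frequency filter with random offsets (Algorithm E)**
Let $\Delta=2\epsilon/(c-1)$ and $m=\lceil(n\gamma/\Delta+n)/\lambda^*\rceil$. Hash each $x$ to an offset $\theta\in[0,1)$ and to positions $h_0(x),h_1(x),\ldots\in[m]$. Put $s_i=(i+\theta)\Delta$.

To store $F$, set bit $h_i(x)$ for every $i$ with $s_i<\ln F$.

To estimate, find the first $r$ for which bit $h_r(x)$ is zero and return $\min(e^{s_r},e^{n\gamma})$. If there is none, return $e^{n\gamma}$.

**Theorem 3.** *Assume (1). Algorithm E is a one-sided nested sketch with expected relative error $(1+o(1))\epsilon$, and it uses $(c/2+o(1))\,n\gamma/\epsilon$ bits.*

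*Proof.* Nesting and one-sidedness are immediate, and the space follows from (3).

At most $\lambda^*m$ random positions are written. By the bounded differences inequality [McDiarmid, 1989], the fraction of zeros is at least $\rho^*-\epsilon^{1/3}$, except with probability $\exp(-\Omega(n\gamma\epsilon^{-1/3}))$. Since $\hat F\le e^{n\gamma}$, this exception contributes $o(\epsilon)$ to the error.

The first threshold not below $\ln F$ is $\ln F+\Delta u$, with $u$ uniform on $[0,1)$. The positions from this threshold onwards are independent of the array and of $\theta$. Hence $\ln(\hat F/F)$ is otherwise dominated by $\Delta(u+G)$, where $G\ge0$ is an independent geometric variable with success probability $\rho^*-\epsilon^{1/3}$. Finally,

$$\mathbb Ee^{\Delta(u+G)}-1=(1+o(1))\,\Delta\Big(\frac12+\frac{1-\rho^*}{\rho^*}\Big)=(1+o(1))\,\epsilon.\qquad\square$$

### 4.3 Pages

A zero bit bounds a frequency from above. A set bit bounds it from below only if no other object could have set that bit. Pages let the estimator check this.

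Let $w=\lceil4\log(1/\epsilon)\rceil$. Divide the array into $P$ *slots*, each with $k$ data bits and a header of $2w$ bits. A *page* is a group of $k$ virtual bits belonging to one object. It is hashed to a uniformly random slot and to a *tag*, which is a uniformly random $w$-subset of the header. Writing a bit of a page sets the corresponding data bit of its slot, and also sets the tag. The page is then *active*.

The estimator *accepts* a page if the header of its slot is zero or equals the page's tag. Given a set $W$ of pages, call a page of $W$ *free* if no active page outside $W$ has the same slot.

**Lemma 2.** *Let $P\ge\epsilon^{-4}$ and $\lambda\le1$. Suppose that $W$ and the writes are independent of the slots and tags, and that at most $\lambda P$ pages outside $W$ are active. Given the writes and the slots of the pages outside $W$, the pages of $W$ are free independently with a common probability $\rho$. Except with probability*

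$$|W|^2/P+|W|\epsilon^4+e^{-\epsilon^2P/2},$$

*we have $\rho\ge e^{-\lambda}-\epsilon$, the accepted pages of $W$ are exactly the free ones, and their slots show only their own writes.*

*Proof.* Here $\rho$ is the fraction of slots missed by the active pages outside $W$. Its mean is at least $e^{-\lambda}-1/P$, so bounded differences gives the third term. Two pages of $W$ share a slot with probability at most $|W|^2/P$. If none do, every free page is accepted and its slot shows only its own writes.

All tags have the same size. So a page that is not free is accepted only if an active page outside $W$ has both the same slot and the same tag. For each page of $W$ this has probability at most $\lambda/\binom{2w}w\le\epsilon^4$. □

### 4.4 A two-sided scheme

**Paged log-frequency filter (Algorithm F)**
Keep an independent copy of Algorithm E with parameter $\sqrt\epsilon$, and call its estimate $\tilde F$. For the main array let

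$$\Delta=\frac{4\epsilon}{c-1},\qquad k=2\lceil\ln^2(1/\epsilon)\rceil,\qquad P=\Big\lceil\frac n{\lambda^*}\Big(\frac\gamma{k\Delta}+k+2\Big)\Big\rceil.$$

Hash $x$ to an offset $\theta\in[0,1)$ and put $s_i=(i-k+\theta)\Delta$ for $i\ge0$. Write $i=ak^2+bk+b'$ with $0\le b,b'<k$. Index $i$ is bit $b$ of page $(x,a,b')$, so any $k$ consecutive indices lie in distinct pages.

To store $F$, write every index $i$ with $s_i<\ln F$.

To estimate, find the first index $r$ whose page is accepted and whose bit is zero. Find the last index $l<r$ whose page is accepted. Return $\min(\tilde F,e^{(s_l+s_r)/2})$, or $\tilde F$ if there is no such pair.

**Theorem 4.** *Assume (1). Algorithm F is a nested sketch with expected relative error $(1+o(1))\epsilon$, and it uses $(c/4+o(1))\,n\gamma/\epsilon$ bits.*

*Proof.* The patterns are nested. Since $w=o(k)$ and $k^2\Delta=o(\gamma)$, the main array has $(1+o(1))\,n\gamma/(\lambda^*\Delta)$ bits. By (3) this is the stated space, and the copy of Algorithm E is of lower order. An object activates at most $\ln F/(k\Delta)+k+2$ pages, so at most $\lambda^*P$ are active in all.

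Let $t\ge k$ be the first unwritten index of $x$, so that $s_t=\ln F+\Delta u$ with $u$ uniform on $[0,1)$. Apply Lemma 2 to the pages $W$ of the indices in $[t-k/2,t+k/2)$. Except with probability $o(\epsilon)$, its conclusions hold and each half of this range contains a free page. On the exceptional event the relative error is at most $\tilde F/F$, which is independent of that event and has mean at most 2. So that event contributes $o(\epsilon)$.

Otherwise $r$ is the first free index at or after $t$, and $l$ is the last free index before $t$. Write $r=t+G_2$ and $l=t-1-G_1$. Then

$$\frac{s_l+s_r}2-\ln F=\frac\Delta2\,(2u-1+G_2-G_1).$$

This is $o(1)$ in absolute value, so its absolute value agrees with the relative error up to a factor $1+o(1)$. Taking the minimum with $\tilde F\ge F$ cannot increase the error.

Extend the free indices beyond $W$ by independent trials. Given $u$ and $\rho$, the variables $G_1,G_2$ are then independent and geometric with success probability $\rho$. Put $q=1-\rho$. The difference $G_2-G_1$ is symmetric, and $\Pr[|G_2-G_1|\ge j]=2q^j/(1+q)$ for $j\ge1$. Hence

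$$\mathbb E\big[\,|2u-1+G_2-G_1|\;\big|\;u,\rho\,\big]=\mathbb E\big[\max(|2u-1|,|G_2-G_1|)\;\big|\;u,\rho\,\big]=\frac{2q}{1-q^2}+|2u-1|\,\frac{1-q}{1+q}.$$

The middle expression increases with $q$, so we may replace $\rho$ by its lower bound $\rho^*-\epsilon$. Averaging over $u$ then gives $(2-\rho)/(2\rho)$. The error is therefore at most $(1+o(1))\Delta(2-\rho^*)/(4\rho^*)=(1+o(1))\epsilon$. □

## 5 On-line Approximation Schemes

We now turn to additive sketches, and assume in addition to (1) that

$$\gamma/\ln(1/\epsilon)\to\infty.\tag{6}$$

### 5.1 Lower bound

Suppose that each pattern $y\subseteq[m]$ arrives as an independent Poisson process of rate $\mu(y)$, and is ORed into an array that starts at $b_0$. Let $p_t$ be the distribution of the array $X_t$ at time $t$. Its Fisher information about $\ln t$ is

$$I(t)=t^2\sum_bp_t'(b)^2/p_t(b).$$

A single bit that is set at rate $r$ has information $\iota(rt)$, where

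$$\iota(u)=\frac{u^2}{e^u-1},\qquad\int_0^\infty\iota(u)\frac{du}u=\frac{\pi^2}6.$$

Fisher information is not subadditive in general. We first check that it is here, using the standard semigroup interpolation of the variance [Bakry *et al.*, 2014].

**Lemma 3.** *Let $r_j=\sum_{y\ni j}\mu(y)$. Then $I(t)\le\sum_{j\notin b_0}\iota(r_jt)$.*

*Proof.* Put $D_yf(b)=f(b\cup y)-f(b)$, $\mathcal L=\sum_y\mu(y)D_y$ and $S_\tau=e^{\tau\mathcal L}$. These operators commute. For any $f$, let $g_{y,\tau}=S_\tau D_yf$. Differentiating $S_{t-\tau}[(S_\tau f)^2]$ in $\tau$ gives the second of the identities

$$\frac d{dt}\mathbb Ef(X_t)=\sum_y\mu(y)g_{y,t}(b_0),\qquad\operatorname{Var}f(X_t)=\sum_y\mu(y)\int_0^tS_{t-\tau}[g_{y,\tau}^2](b_0)\,d\tau.\tag{7}$$

Fix $y$ with $\mu(y)>0$, and write $g=g_{y,\tau}$. Define

$$v(b)=v_{y,\tau}(b)=\sum_{j\in y\setminus b}\frac{r_j}{e^{r_j\tau}-1}.$$

Each summand, taken to be zero when $j\in b$, solves $\partial_\tau v=\mathcal Lv-v^2$. Their sum therefore satisfies $\partial_\tau v\ge\mathcal Lv-v^2$. Both $g$ and $v$ vanish on arrays that contain $y$. Put $R=0$ on those arrays and $R=g^2/v$ elsewhere.

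Fix $b\not\supseteq y$ and let $a=g(b)/v(b)$. Then $R\ge2ag-a^2v$ everywhere, with equality at $b$. Hence, at $b$,

$$\partial_\tau R=2a\mathcal Lg-a^2\partial_\tau v\le2a\mathcal Lg-a^2\mathcal Lv+g^2\le\mathcal LR+g^2.$$

The inequality $\partial_\tau R\le\mathcal LR+g^2$ is trivial when $b\supseteq y$. Since $R\to0$ as $\tau\to0$, integration gives $R_t\le\int_0^tS_{t-\tau}[g_{y,\tau}^2]\,d\tau$. Cauchy–Schwarz in (7) now yields

$$\Big(\frac d{dt}\mathbb Ef(X_t)\Big)^2\le\operatorname{Var}f(X_t)\sum_y\mu(y)v_{y,t}(b_0)=\operatorname{Var}f(X_t)\sum_{j\notin b_0}\frac{\iota(r_jt)}{t^2}.$$

Take $f=p_t'/p_t$, for which both the derivative and the variance equal $I(t)/t^2$. □

**Theorem 5.** *Assume (1) and (6). An additive sketch with RMS relative error $\epsilon$ needs $m\ge(6e/\pi^2-o(1))\,n\gamma/\epsilon^2$.*

*Proof.* Fix $i>n_0$ and put $N=N_i$. Start from the background together with one observation of $x$, and let further observations of $x$ arrive at rate 1. Given the hash functions, $x$ and the starting array, this is a process as above. The rate $r_j$ is the probability that one observation of $x$ sets bit $j$.

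*The information available.* The probability density proportional to $\iota(u)/u$ has increasing likelihood ratio with respect to $e^{-u}$. It is therefore stochastically larger, and

$$\int_0^N\iota(rt)\frac{dt}t\le\frac{\pi^2}6(1-e^{-rN})\le\frac{\pi^2}6\big(1-(1-r)^N\big).$$

Lemmas 3 and 1(b) give

$$\mathbb E\int_0^NI(t)\frac{dt}t\le\frac{\pi^2}6\,\mathbb E\sum_{j\in C_i}e^{-\lambda_j}.\tag{8}$$

*The information needed.* Condition on $\mathcal A$ and clip $\hat F$ to $[0,N]$. At time $t$ the frequency $F$ of $x$ is one more than a Poisson variable of mean $t$. For $\epsilon^{-3}\le t\le\epsilon N$,

$$\mathbb E(\hat F-F)^2\le\epsilon^2\,\mathbb EF^2+N^{-4}\,\mathbb EF^6=(1+o(1))\epsilon^2t^2.$$

Also $\mathbb E(F-t)^2=t+1=o(\epsilon^2t^2)$. Hence $\mathbb E(\hat F/t-1)^2\le(1+o(1))\epsilon^2$.

We use the van Trees argument [Gill and Levit, 1995]. Suppose that $\ell=\ln N-4\ln(1/\epsilon)-1$ is positive. Give $\theta=\ln t$ a prior density $q$ on $[3\ln(1/\epsilon),\ln(\epsilon N)]$, obtained by convolving a uniform density of width $\ell$ with $2\cos^2(\pi s)$ on $|s|\le\frac12$. Then $q\le1/\ell$ and $\int q'^2/q\le4\pi^2<40$. Integration by parts gives

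$$\sum_b\int\big(\hat F(b)-e^\theta\big)\,\partial_\theta\big[p_{e^\theta}(b)\,q(\theta)\,e^{-\theta}\big]\,d\theta=1.$$

The left side is the mean of $(\hat F/t-1)(\partial_\theta\ln p+q'/q-1)$. Average over the hash functions, $x$ and the starting array, and apply Cauchy–Schwarz:

$$1\le(1+o(1))\,\epsilon^2\Big(\frac1\ell\,\mathbb E\Big[\int_0^NI(t)\frac{dt}t\;\Big|\;\mathcal A\Big]+41\Big).$$

So the left side of (8) is at least $(1-o(1))\ell/\epsilon^2$, uniformly in $i$. This is trivially true when $\ell\le0$.

Sum over $i>n_0$, and use (2), (6) and Lemma 1(c) with $\sup_\lambda\lambda e^{-\lambda}=1/e$. We obtain

$$(1-o(1))\frac{n\gamma}{\epsilon^2}\le\frac{\pi^2}6\cdot\frac m{(1-\kappa)e}.\qquad\square$$

### 5.2 An optimal additive sketch

A *cell of rate $r$* is a virtual bit that each observation of its object writes independently with probability $1-e^{-r}$. After $F$ observations it is unwritten with probability exactly $e^{-rF}$. We first build a small *pilot* sketch that locates $F$ roughly.

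Let $\eta=\epsilon^{1/4}$ and $K=\lceil\eta^{-3}\rceil$. For each $i\ge0$, give $x$ a group of $K$ cells of rate $e^{-i\eta}$. Hash the cells independently into an array of

$$m_0=\lceil4Kn\gamma/\eta^2\rceil=o(n\gamma/\epsilon^2)$$

bits. Let $i$ be the first group in which at least $K/e$ cells read zero, with $i=\infty$ if there is none. Put $\tilde F=\min(e^{i\eta},e^{n\gamma})$.

**Lemma 4.** *Assume (1) and (6), and let $\mathcal B$ be the event $|\ln(\tilde F/F)|>4\eta$. Then $\mathbb E[(1+\tilde F/F)^2;\mathcal B]=e^{-\Omega(1/\eta)}$.*

*Proof.* The expected number of written cells is at most $Kn(\gamma+2)/\eta\le\eta m_0/2$. By Chernoff's bound, it exceeds $\eta m_0$ with probability $e^{-\Omega(Kn\gamma/\eta)}$. Since $\tilde F\le e^{n\gamma}$, this event contributes negligibly.

For group $i$ put $u=Fe^{-i\eta}$. Only unwritten cells can read zero. So if $u>e^\eta$, Chernoff's bound shows that the group stops the scan with probability $e^{-\Omega(K\ln^2u)}$. Summing over these groups gives $\Pr[\tilde F<Fe^{-\eta}]=e^{-\Omega(1/\eta)}$.

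Suppose that at most $\eta m_0$ cells are written. Given the array, the unwritten cells read zero independently, each with probability at least $1-\eta$. On this event the zero readings therefore dominate independent trials with success probabilities $(1-\eta)e^{-u}$. For $u\le e^{-3\eta}$ these probabilities are at least $(1+\eta)/e$. In the dominated trials, each such group independently fails to stop the scan with probability $e^{-\Omega(1/\eta)}$.

Hence, for every integer $a\ge1$, the probability that at most $\eta m_0$ cells are written and $\tilde F>Fe^{(3+a)\eta}$ is $e^{-\Omega(a/\eta)}$. Summing over $a$ completes the proof. □

**Paged additive sketch (Algorithm G)**
Keep an independent pilot. For the main array let

$$k=\lceil1/\epsilon\rceil,\qquad d=\frac{6e}{\pi^2k\epsilon^2},\qquad P=\big\lceil(1+\epsilon)\,dn\,(\gamma+\ln(k/\eta)+2)\big\rceil.$$

For each $i\ge0$, give $x$ a page of $k$ cells of rate $r_i=e^{-i/d}/\eta$. Each observation writes the cells of its object at their respective rates, and reads nothing.

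To estimate, put $u_i=r_i\tilde F$ and let $W$ consist of the pages of $x$ with $\eta\le u_i\le\eta^{-1/2}$. Let $Z_i$ be the number of zero data bits in the slot of page $i$. Summing over the accepted pages of $W$, form

$$Y=\sum_i\frac{u_iZ_i}{1-e^{-u_i}},\qquad g(s)=k\sum_i\frac{u_ie^{-su_i}}{1-e^{-u_i}}.$$

Choose $\hat s\in[e^{-4\eta},e^{4\eta}]$ to minimize $|g(\hat s)-Y|$, and return $\hat s\tilde F$.

**Theorem 6.** *Assume (1) and (6). Algorithm G is an additive sketch with RMS relative error $(1+o(1))\epsilon$, and it uses $(6e/\pi^2+o(1))\,n\gamma/\epsilon^2$ bits.*

*Proof.* By (6), the space is $m_0+P(k+2w)=(1+o(1))\,kd\,n\gamma$, as claimed. Lemma 4 shows that $\mathcal B$ contributes $o(\epsilon^2)$ to the mean square error. Fix a pilot outcome outside $\mathcal B$, and put $s=F/\tilde F$. The relative error is now always $O(\eta)$, so events of probability $o(\epsilon^2)$ can be ignored.

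The expected number of active pages of an object with frequency $F$ is at most

$$\sum_i\min(1,kFr_i)\le d\,(\ln F+\ln(k/\eta)+2).$$

Pages become active independently, so at most $P$ are active except with probability $e^{-\Omega(\epsilon^2P)}$. We have $|W|=O(\epsilon^{-1}\ln(1/\epsilon))$ and $P=\Omega(\epsilon^{-5})$. Thus Lemma 2 applies with $\lambda=1$, and its exceptional probability is $o(\epsilon^2)$. It suffices to analyse the estimator computed from the free pages and their own writes.

Since $\tilde F\ge1$, the values $u_i$ span the whole of $[\eta,\eta^{-1/2}]$. A Riemann sum gives $\sum_{i\in W}\iota(u_i)=(1+o(1))\,d\pi^2/6$. Pages are free independently with probability at least $1/e-\epsilon$, and $0\le\iota\le1$. Apply Hoeffding's inequality with deviation $\eta d$. Except with probability $o(\epsilon^2)$,

$$I_W:=k\sum_{i\text{ free}}\iota(u_i)\ge(1-o(1))\,\frac{kd\pi^2}{6e}=\frac{1-o(1)}{\epsilon^2}.$$

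The set of free pages is independent of the writes to $W$. Given this set, the $Z_i$ are independent binomial variables with parameters $k$ and $e^{-su_i}$, so $\mathbb EY=g(s)$. Throughout $[e^{-4\eta},e^{4\eta}]$ we have $|s-1|u_i=O(\sqrt\eta)$. It follows that, uniformly on this interval,

$$\operatorname{Var}Y=(1+o(1))I_W,\qquad|g'|=(1+o(1))I_W.$$

Now $g(\hat s)$ is the projection of $Y$ onto an interval containing $g(s)$, so $|g(\hat s)-g(s)|\le|Y-g(s)|$. Therefore

$$\mathbb E(\hat s/s-1)^2\le(1+o(1))/I_W\le(1+o(1))\epsilon^2.\qquad\square$$

## 6 Conclusions

Under assumption (1), and (6) in the on-line case, we have found the leading constants for frequency tables that merge by OR. They can be compared with unary counters that have their bits to themselves. A uniform quantizer with expected relative error $\epsilon$ takes about $1/(4\epsilon)$ unary steps per unit of $\ln F$, so static superposition costs a factor $c\approx4.31$ more. A Morris counter with RMS error $\epsilon$ takes about $1/(2\epsilon^2)$ steps per unit of $\ln F$ for large $F$, so on-line superposition costs a factor $12e/\pi^2\approx3.31$ more.

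Our constructions are asymptotic, and we have not tuned or tested them at practical values of $\epsilon$. We do not determine the optimum for integer counts when $\gamma=O(\ln(1/\epsilon))$, which includes power laws of fixed skew. Nor do we know the on-line constant when a bounded number of machines may each read their own array before the arrays are ORed.
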